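\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bm{e}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
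\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cost}{\operatorname{Cost}^*}

\title{The Minimax Cost of Bi- and Multi-Fidelity\\ Derivative-Free Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{low-fidelity} (LF) simulator can assist the optimization of a \emph{high-fidelity} (HF) one in two ways: as a surrogate that proposes steps, and as a control variate that removes noise. We determine what the two are worth together. For smooth nonconvex objectives observed through noisy values in high dimension, we give a formula for the minimax simulation cost of finding an $\eps$-stationary point. It covers arbitrary costs, noise covariances and degrees of similarity. It is tight up to universal constants for two simulators, and up to a factor polynomial in their number in general. The optimal method splits the objective into linear combinations of the simulators and gives each combination its own trust region. The formula shows that the two uses interact: an LF simulator that is biased, noisier and no cheaper can reduce the cost by an arbitrarily large factor, although either use alone gains only a constant. Finally, an algorithm that knows neither the similarity nor the covariance attains the same leading-order cost and adapts to their local values.
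\end{abstract}

\section{Introduction}
The subject of this paper is the simulation optimization problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^d} f^1(\bx)=\E[F^1(\bx,\xi)].
\end{equation}
The objective is smooth and possibly nonconvex, and it is accessible only through noisy values of a high-fidelity (HF) simulator $F^1$. Low-fidelity (LF) simulators $F^2,\dots,F^m$, with means $f^2,\dots,f^m$, can be run alone or on the same random input as $F^1$. We seek an $\eps$-stationary point, meaning $\|\nabla f^1(\bx)\|\le\eps$, at the least simulation cost.

Ha and Mueller \cite{HM24} designed the trust region (TR) method ASTRO-BFDF for the bi-fidelity case $m=2$, and later extended it to more simulators \cite{HM25}. Their method uses the LF simulator both to propose steps and to reduce variance. Their work is built around two questions, which we restate in terms of cost.
\begin{enumerate}
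\item[Q1.] For which prices, noise levels and degrees of similarity does an LF simulator make optimization cheaper, and by how much?
\item[Q2.] How many replications of each simulator should be spent?
\end{enumerate}
The almost sure convergence proved in \cite{HM24} cannot settle these questions, since it holds whether or not the LF simulator is useful. We answer both in the minimax sense. We first review three lines of work on which the answer builds.

\subsection{Multi-fidelity Monte Carlo}
Suppose that the HF and LF simulators cost $w_h\ge w_\ell$, that the HF variance is $\sigma_h^2$, and that the outputs have correlation $\rho$. With the LF output as a control variate \cite{PWG}, the HF mean at one point can be estimated with a product of cost and variance of order
\begin{equation}\label{eq:W}
W_{\rm bf}=\sigma_h^2\left(w_h(1-\rho^2)+w_\ell\rho^2\right).
\end{equation}
Schaden and Ullmann \cite{SU} found the best linear unbiased estimator for arbitrary groups of coupled simulators, an optimal design problem of the kind studied by Elfving \cite{Elf}. These results concern a single design point and do not use similarity of the mean functions.

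\subsection{Low-fidelity Surrogates}
Correcting a cheap model inside a TR goes back at least to \cite{ADLT}. For gradient oracles, Chayti and Karimireddy \cite{CK} and Woodworth, Mishchenko and Bach \cite{WMB} proved upper bounds when $f^1-f^2$ has small curvature. The bounds of \cite{CK}, which rest on the fixed splitting $f^1=f^2+(f^1-f^2)$, also improve under correlated noise. The gradient method BISTRO \cite{DBWG} uses the two roles of the LF model in successive phases. Gupta and Li \cite{GL} switch among priced, biased gradient oracles for strongly convex problems. We know of no matching upper and lower bounds for \eqref{eq:problem} when both roles are available.

\subsection{Complexity of Derivative-free Stochastic Optimization}
With one simulator and independent replications, ASTRO-DF \cite{SHP} uses $\widetilde{O}(\eps^{-6})$ samples \cite{HSP}. Sharing random numbers across design points can lower the exponent \cite{HSP,DSC}. Shamir \cite{Sh13} showed that noisy values force a quadratic dependence on $d$ in convex problems. For nonconvex problems, Xia and Yuan \cite{XY} built on the chain of \cite{CDHS} to prove lower bounds of order $d\eps^{-2}$ for exact values and $d\eps^{-4}$ for reusable samples, in dimension $d\gtrsim\eps^{-2}\log(1/\eps)$.

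\subsection{Summary of Results and Insight}
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} determines the minimax cost by a finite-dimensional formula, jointly in the accuracy, dimension, prices, covariance and similarity. The upper bound holds for all $d\ge2$. The lower bound holds in the same high-dimensional regime as \cite{XY}.
\item[(b)] For Q1, let $m=2$, and let $\nabla f^1$ and $\nabla(f^1-f^2)$ have Lipschitz constants $L$ and $\delta$. Let $\Gamma$ be the initial gap and $\sigma_\ell^2$ the LF variance. For small $\eps$ the minimax cost is of order
\[
\frac{d^2\Gamma}{\eps^6}\left[L^3\min\left\{w_\ell\sigma_\ell^2,\ \frac{w_h\sigma_h^2(1-\rho^2)}{(1-\rho\sigma_h/\sigma_\ell)^2}\right\}+W_{\rm bf}\min\left\{L,\ \frac{\delta}{|1-t_*|}\right\}^3\right],\qquad t_*=\frac{w_\ell\rho\sigma_h\sigma_\ell}{W_{\rm bf}}.
\]
The saving over HF-only optimization can exceed the product of the savings from the two separate roles by any factor (Section~\ref{sec:bf}).
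\item[(c)] For Q2, the sample sizes \eqref{eq:alloc} attain the bound. They are spent on \emph{virtual fidelities}: linear combinations of the simulators that add up to the objective, each with its own TR radius. A virtual fidelity need not be unbiased for any one simulator.
\item[(d)] Theorem~\ref{thm:adapt} shows that the similarity and the covariance need not be known, and that only their local values matter. This gives a quantitative form to the view in \cite{HM24} that an LF model should be judged locally.
\end{enumerate}
The central step is Lemma~\ref{lem:split}. It shows that the cost of the whole problem is governed by the instances in which the unknown parts of all $m$ mean functions are multiples of one function.

\section{Preliminaries}
This section fixes the model and collects the tools used later.

\subsection{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\cB(\bx;r)$ is a closed ball. We write $\bff=(f^1,\dots,f^m)$ and $\be_1=(1,0,\dots,0)\in\R^m$. For $G\subseteq\{1,\dots,m\}$, $\R^G$ is the space of vectors in $\R^m$ supported on $G$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Throughout, $d\ge2$.

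\subsection{Key Definitions}
\begin{definition}[oracle]
A family $\cG$ of groups $G\subseteq\{1,\dots,m\}$ is given, with costs $w_G>0$. At least one group contains $1$. A call $(\bx,G)$ costs $w_G$ and returns $\bY_G=(F^j(\bx,\xi))_{j\in G}\in\R^G$, where $\xi$ is drawn afresh for each call.
\end{definition}
Random numbers are thus shared between simulators but not between design points. The problem class is described by a norm $S$ on $\R^m$, a positive semidefinite $m\times m$ matrix $\Sigma$, and a number $\Gamma>0$. Put
\[
\sigma(\bt)=(\bt^\top\Sigma\bt)^{1/2},\qquad \cK=\{\bv:\bt\cdot\bv\le S(\bt)\text{ for all }\bt\},\qquad L=S(\be_1).
\]
The set $\cK$ is a compact, convex, symmetric neighborhood of the origin, and $S(\bt)=\max_{\bv\in\cK}\bt\cdot\bv$.

\begin{definition}[cost indices]
For $\bv\in\R^m$ with $v_1>0$, let
\[
V_G(\bv)=\min\{\sigma(\bt)^2:\ \bt\in\R^G,\ \bt\cdot\bv=v_1\},\qquad \min\emptyset=\infty.
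\]
With $a(\lambda)=d(1+\Gamma\lambda/\eps^2)$, define
\begin{equation}\label{eq:index}
\Lambda_\eps=\sup_{\bv\in\cK,\,v_1>0}a(v_1)\min_{G\in\cG}w_G\left(1+\frac{d\,v_1^2V_G(\bv)}{\eps^4}\right),
\qquad
\Psi=\sup_{\bv\in\cK,\,v_1>0}v_1^3\min_{G\in\cG}w_GV_G(\bv).
\end{equation}
\end{definition}
If $\bff$ is known to be $\bv$ times a scalar function, then $V_G(\bv)$ is the least variance of a linear unbiased estimate of $f^1(\bx)$ from one call to $G$. The index $\Psi=\Psi(S,\Sigma)$ is the leading coefficient of $\Lambda_\eps$. Indeed, choosing the group that minimizes $w_GV_G(\bv)$ gives
\begin{equation}\label{eq:leading}
0\le\Lambda_\eps-d^2\Gamma\Psi\eps^{-6}\le\left(a(L)+d^2L^2\Sigma_{11}\eps^{-4}\right)\max_Gw_G.
\end{equation}

\begin{definition}[minimax cost]
Consider all randomized adaptive algorithms that return an $\eps$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions~\ref{as:f} and~\ref{as:n}. The infimum of their worst-case expected costs is $\Cost(\eps)$.
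\end{definition}

\subsection{Standing Assumptions}
\begin{assumption}[functions]\label{as:f}
For each $\bt\in\R^m$, the function $\bt\cdot\bff$ has an $S(\bt)$-Lipschitz gradient. The starting point satisfies $f^1(\bx_0)-\inf f^1\le\Gamma$.
\end{assumption}
For example, the setting of item (b) above is
\begin{equation}\label{eq:Sbf}
S(\bt)=L|\theta_1+\theta_2|+\delta|\theta_2|,\qquad \cK=\{\bv:|v_1|\le L,\ |v_1-v_2|\le\delta\}.
\end{equation}
No bound is placed on the bias of the LF values or gradients.

\begin{assumption}[noise]\label{as:n}
For each $\bx$, the vector $(F^j(\bx,\xi))_{j\le m}$ has mean $\bff(\bx)$ and covariance at most $\Sigma$ in the semidefinite order.
\end{assumption}

\subsection{Useful Results}
We use four standard facts.
\begin{enumerate}
\item[(F1)] If $\bq$ is uniform on the unit sphere of $\R^d$ and $R$ is $C^1$, then $\operatorname{Var}R(\bq)\le\E\|\nabla R(\bq)\|^2/(d-1)$ (Poincar\'e inequality \cite{BGL}).
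\item[(F2)] For the same $\bq$, any $\|\by\|\le1$ and any $t>0$, $\PP\{\bq\cdot\by>t\}\le e^{-dt^2/2}$ \cite{Ball}.
\item[(F3)] If $\Theta$ is convex, $\cK$ is convex and compact, and $B$ is affine in each argument, then $\inf_\Theta\max_\cK B=\sup_\cK\inf_\Theta B$ \cite{Sion}.
\item[(F4)] Let $N$ independent estimates each lie within $r$ of a target with probability at least $3/4$. Their \emph{median} is the estimate at the center of the smallest ball, among balls centered at an estimate, that contains more than half of them. It lies within $3r$ of the target with probability at least $1-e^{-N/8}$ \cite{HS}.
\end{enumerate}
A measurement has \emph{precision} $s\in[0,\infty]$ if independent $\mathcal N(0,1/s)$ noise is added to it. Precision $0$ means that nothing is observed. The next lemma treats noisy and exact measurements together.

\begin{lemma}[learning a Gaussian direction]\label{lem:gauss}
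Let $\bu\sim\mathcal N(0,I_n/n)$ and $D\ge1$. A procedure makes boundedly many measurements of $\bh_i\cdot\bu$ with precisions $s_i$, where $\|\bh_i\|\le D$. It chooses $(\bh_i,s_i)$ from earlier results and from randomness independent of $\bu$. Suppose that $\sum_{i:\bh_i\ne0}\min\{s_i,n\}\le Q$ on every run, and let $\bmu_i$ be the posterior mean after $i$ measurements. Then
\[
\PP\{\max_i\|\bmu_i\|>1/4\}\le16D^2Q/n^2 .
\]
Moreover, if $\|\bmu_i\|\le1/4$ and $\|\by\|\le1$, the posterior probability of $\bu\cdot\by>1/2$ is at most $e^{-n/32}$.
\end{lemma}
\begin{proof}
The posterior is Gaussian with a covariance $\mathsf P_i\preceq I_n/n$. This gives the second claim. The means form a martingale with $\bmu_0=0$. By the Gaussian conditioning formula, with $0/0=0$,
\[
\E\left[\|\bmu_i-\bmu_{i-1}\|^2\mid\text{past}\right]=\frac{\|\mathsf P_{i-1}\bh_i\|^2}{s_i^{-1}+\bh_i^\top\mathsf P_{i-1}\bh_i}\le\min\left\{\frac{D^2s_i}{n^2},\frac1n\right\}\mathbf 1\{\bh_i\neq0\}.
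\]
Sum over $i$ and apply Doob's maximal inequality.
\end{proof}

\section{Trust Region Optimization with Virtual Fidelities}
A combination $\bt\cdot\bff$ is cheap to track if it has little noise. It is also cheap to track if it has little curvature, because it then permits wide difference stencils and rare updates. Our method writes $f^1$ as a sum of combinations that each strike their own balance between these two properties.

\subsection{Sampling for Virtual Fidelities}
\begin{definition}[plan]
A plan has components $j=1,\dots,J$. Component $j$ consists of a TR radius $\Delta_j>0$, a set of groups $\cG_j\subseteq\cG$, and for each $G\in\cG_j$ a vector $\bt_{j,G}\in\R^G$ and a sample size $n_{j,G}\ge1$. The vectors $\bt_j=\sum_G\bt_{j,G}$ must satisfy $\sum_j\bt_j=\be_1$.
\end{definition}
To estimate the virtual fidelity $\bt_j\cdot\bff$ at $\bx$, average $\bt_{j,G}\cdot\bY_G$ over $n_{j,G}$ calls and sum over $G\in\cG_j$. The result $\widetilde F_j(\bx)$ is unbiased. Its variance is at most $\tau_j^2$ and its cost is $W_j$, where
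\[
\tau_j^2=\sum_{G\in\cG_j}\frac{\sigma(\bt_{j,G})^2}{n_{j,G}},\qquad W_j=\sum_{G\in\cG_j}w_Gn_{j,G}.
\]
For a fresh, uniformly random orthonormal basis $\bq_1,\dots,\bq_d$, the local linear model at $\bx$ has gradient
\begin{equation}\label{eq:grad}
\bg_j=\sum_{i=1}^d\frac{\widetilde F_j(\bx+\Delta_j\bq_i)-\widetilde F_j(\bx-\Delta_j\bq_i)}{2\Delta_j}\,\bq_i .
\end{equation}
The accuracy of a plan is measured by
\[
\err=\sum_{j=1}^J\left(3S(\bt_j)\Delta_j+\sqrt d\,\tau_j/\Delta_j\right).
\]

\subsection{Multi-fidelity Trust Region Method}
Algorithm~\ref{alg:run} takes short steps on the sum of the local models. Each model is rebuilt before it would be used outside its own TR. Individual steps are not tested against the HF simulator.

\begin{algorithm}[ht]
\caption{One run of a plan}\label{alg:run}
\begin{algorithmic}[1]
\REQUIRE A plan, a point $\bX_0$, a step length $\eta$, and a number of steps $K$.
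\FOR{$k=0,\dots,K-1$}
\STATE For every $j$ such that $\lceil\Delta_j/\eta\rceil$ divides $k$, recompute $\bg_j$ at $\bX_k$ by \eqref{eq:grad}.
\STATE Set $\bg=\sum_j\bg_j$ and $\bX_{k+1}=\bX_k-\eta\bg/\|\bg\|$ (no move if $\bg=0$).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Adaptive Choice of the Plan}
When $S$ and $\Sigma$ are unknown, we try plans from the cheapest upward and check their progress occasionally. A \emph{template} consists of rational vectors $\bt_{j,G}\in\R^G$ that sum to $\be_1$, together with positive rationals $r_j$ and $\nu_{j,G}$. It yields the plan with $\Delta_j=r_j\eps$ and $n_{j,G}=\lceil\nu_{j,G}\,d\eps^{-4}\rceil$. Fix an enumeration of the templates, and set
\[
N=\lceil\log^2(1/\eps)\rceil,\qquad\eta=\eps/N,\qquad K=\lceil N/\sqrt\eps\,\rceil,\qquad P=K\eta .
\]
The checks use only HF outputs. A \emph{gradient audit} is the median of $N$ estimates \eqref{eq:grad} of $\nabla f^1$, with radius $\eps/N$ and sample size $\lceil dN^3\eps^{-4}\rceil$. A \emph{decrease audit} is the median of $N$ differences of two sample means of size $\lceil\eps^{-4}\rceil$.

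\begin{algorithm}[ht]
\caption{Adaptive method}\label{alg:adapt}
\begin{algorithmic}[1]
\REQUIRE $\bx_0$, $\eps$, and the costs $w_G$.
\STATE Set $\bX=\bx_0$. Sort the plans of the first $N$ templates by the cost of one run, cheapest first.
\FOR{rounds $1,2,\dots$}
\STATE Set $p=1$ and $\alpha=0$.
\WHILE{fewer than $N^3$ runs have been accepted in this round}
\STATE Run Algorithm~\ref{alg:run} from $\bX$ with plan $p$ and parameters $\eta,K$.
\STATE Audit the gradient at $N$ independent uniform draws from $\bX_0,\dots,\bX_{K-1}$. If an audit has norm at most $3\eps/4$, \textbf{return} that point.
\STATE Audit $f^1(\bX)-f^1(\bX_K)$. If the result is at least $\eps P/16$, accept: $\bX\leftarrow\bX_K$ and $\alpha\leftarrow\alpha+1$. Otherwise reject: $\alpha\leftarrow\alpha-1$.
\STATE If $\alpha=-N$, set $p\leftarrow p+1$ and $\alpha\leftarrow0$. If $p>N$, \textbf{return} $\bX$.
\ENDWHILE
\ENDFOR
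\end{algorithmic}
\end{algorithm}

The counter $\alpha$ in Algorithm~\ref{alg:adapt} is an additive version of the adaptive correlation constant of \cite{HM24}. Discarding sources after occasional trusted checks also appears in \cite{GL}.

\section{Complexity Analysis}
\subsection{Main Results}
\begin{theorem}[Minimax cost]\label{thm:main}
Let $T_\eps=L\Gamma/\eps^2\ge121$. For every $d\ge2$,
\[
\Cost(\eps)\le Cm^6\Lambda_\eps ,
\]
and this bound is attained by Algorithm~\ref{alg:run} with at most $m$ virtual fidelities. If $d\ge CT_\eps\log T_\eps$, then
\[
\Cost(\eps)\ge c\,\Lambda_\eps ,
\]
even when the noise is known to be Gaussian with covariance $\Sigma$.
\end{theorem}
The matrix $\Sigma$ may be singular, so the theorem covers deterministic simulators as well. The second result removes the knowledge of the parameters and lets them vary with the objective level.

\begin{theorem}[Adaptation]\label{thm:adapt}
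Fix the groups and costs, triples $(\Gamma_i,S_i,\Sigma_i)$ for $i=1,\dots,I$, and numbers $\Psi_i>\Psi(S_i,\Sigma_i)$. There is $\eps_0>0$, independent of $d$ and of the instance, with the following property. Suppose that intervals $\mathcal I_i$ of lengths $\Gamma_i>0$ cover $[\inf f^1,f^1(\bx_0)]$. Suppose also that, whenever $f^1(\bx)\in\mathcal I_i$, the Lipschitz and noise conditions of Assumptions~\ref{as:f} and~\ref{as:n} hold on $\cB(\bx;1)$ with $(S_i,\Sigma_i)$. Then for $\eps\le\eps_0$, with probability at least $1-\eps$, Algorithm~\ref{alg:adapt} returns an $\eps$-stationary point at cost at most
\[
Cm^6\,\frac{d^2}{\eps^6}\sum_{i=1}^I\Gamma_i\Psi_i .
\]
\end{theorem}
For $I=1$ and fixed $m$, this matches the leading term \eqref{eq:leading} of the lower bound, which applies even to algorithms that know $S$ and $\Sigma$.

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with the performance of a given plan. The use of spherical concentration to control symmetric differences follows \cite{Sh17}.

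\begin{lemma}\label{lem:run}
Suppose that the Lipschitz and noise conditions hold on $\cB(\bX_0;K\eta+\max_j\Delta_j)$. Each estimate \eqref{eq:grad} computed by Algorithm~\ref{alg:run} at a point $\bx$ satisfies, given the past,
\begin{equation}\label{eq:mse}
\E\|\bg_j-\nabla(\bt_j\cdot\bff)(\bx)\|^2\le2S(\bt_j)^2\Delta_j^2+d\tau_j^2/(2\Delta_j^2).
\end{equation}
The error $E_k=\|\bg-\nabla f^1(\bX_k)\|$ at step $k$ satisfies $\E E_k\le\err$, and
\begin{equation}\label{eq:descent}
f^1(\bX_0)-f^1(\bX_K)\ge\eta\sum_{k<K}\left(\|\nabla f^1(\bX_k)\|-2E_k-L\eta/2\right).
\end{equation}
The run costs at most $2d\sum_jW_j(1+K\eta/\Delta_j)$.
\end{lemma}
\begin{proof}
Write $g=\bt_j\cdot\bff$ and $\Delta=\Delta_j$, and let
\[
R(\bq)=\frac{g(\bx+\Delta\bq)-g(\bx-\Delta\bq)}{2\Delta}-\nabla g(\bx)\cdot\bq .
\]
This function is odd, and $\|\nabla R\|\le S(\bt_j)\Delta$ on the unit sphere. By (F1), $\E\sum_iR(\bq_i)^2\le2S(\bt_j)^2\Delta^2$. Given the basis, the $2d$ sampling errors are independent and centered, so they add at most $d\tau_j^2/(2\Delta^2)$. This proves \eqref{eq:mse}.

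The estimate $\bg_j$ is used only within distance $\Delta_j$ of the point where it was computed, which adds at most $S(\bt_j)\Delta_j$ to its error. Summing over $j$ gives $\E E_k\le\err$. Inequality \eqref{eq:descent} follows from the Lipschitz continuity of $\nabla f^1$ and
\[
\nabla f^1(\bX_k)\cdot\bg/\|\bg\|\ge\|\bg\|-E_k\ge\|\nabla f^1(\bX_k)\|-2E_k .
\]
If $\bg=0$, the corresponding term in \eqref{eq:descent} is nonpositive. Finally, model $j$ is built at most $1+K\eta/\Delta_j$ times.
\end{proof}

The next lemma is the bridge between the two bounds. In it, $N_\lambda(\bt)\le1$ will mean that $\bt$ can be sampled within budget at the accuracy and frequency required by curvature $\lambda$. The hypothesis supplies a different estimator for each direction $\bv$. The conclusion is a single splitting that serves all instances. The first step of the proof combines the hardest one-dimensional subproblem principle \cite{DL} with the telescoping argument of real interpolation \cite{BL}. The second step removes all dependence on the number of scales.

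\begin{lemma}[splitting]\label{lem:split}
For $\lambda>0$, let $N_\lambda:\R^m\to[0,\infty]$ be subadditive and absolutely homogeneous. Suppose that
\begin{enumerate}
\item[(i)] $N_\lambda\le(\lambda/\lambda')N_{\lambda'}$ whenever $\lambda\le\lambda'$;
\item[(ii)] for each $\bv\in\cK$ with $v_1>0$, some $\bt$ has $\bt\cdot\bv=v_1$ and $N_{v_1}(\bt)\le1$;
\item[(iii)] $N_\lambda(\be_1)<\infty$ for some $\lambda$.
\end{enumerate}
Then $\be_1=\sum_{j=1}^J\bt_j$ with $J\le m$, and there are $q_j,\lambda_j>0$ such that
\[
S(\bt_j)\le q_j\lambda_j,\qquad N_{\lambda_j}(\bt_j)<q_j,\qquad\sum_jq_j\le200m.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one piece per scale.} Fix $\lambda$ and let $\Theta=\{\bt:N_\lambda(\bt)\le1\}$, a convex set. For each $\bv\in\cK$, some $\bt\in\Theta$ has $(\be_1-\bt)\cdot\bv\le\lambda$. Indeed, take $\bt=0$ if $v_1\le\lambda$, and otherwise apply (ii) to $\lambda\bv/v_1$. By (F3), $\inf_{\bt\in\Theta}S(\be_1-\bt)\le\lambda$.

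Put $l_i=2^{-i}L$, and choose $\bz_i$ with $S(\be_1-\bz_i)\le2l_i$ and $N_{l_i}(\bz_i)\le1$. We may take $\bz_0=0$. By (i) and (iii), we may take $\bz_i=\be_1$ for all large $i$. The increments $\by_i=\bz_i-\bz_{i-1}$ sum to $\be_1$ and satisfy
\[
S(\by_i)\le6l_i,\qquad N_{l_i}(\by_i)\le6 .
\]

\emph{Step 2: few pieces are large.} Call $\bt$ an \emph{atom at scale $\lambda$} if $S(\bt)\le\lambda$ and $N_\lambda(\bt)\le1$. Let $\|\bt\|_*$ be the infimum of the total weight over all ways of writing $\bt$ as a finite nonnegative combination of atoms, at any scales. This function is subadditive, and $\|\by_i\|_*\le6$. We claim that for every integer $g\ge1$,
\begin{equation}\label{eq:count}
\#\{i:\|\by_i\|_*>24\cdot2^{-g}\}\le2gm .
\end{equation}
Otherwise $m+1$ of these indices are congruent modulo $2g$, and the corresponding vectors are linearly dependent. Divide a dependence relation by its largest coefficient in absolute value. This gives one such index $i$ with $\by_i=\bm\alpha+\bm\beta$, where $\bm\alpha$ is a combination of the $\by_{i-2gk}$ and $\bm\beta$ is a combination of the $\by_{i+2gk}$, for $k\ge1$ and with coefficients in $[-1,1]$. Summing geometric series and using (i),
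\[
N_{2^gl_i}(\bm\alpha)\le12\cdot2^{-g},\qquad S(\bm\beta)\le12\cdot4^{-g}l_i .
\]
In particular, $N_{l_i}(\bm\alpha)\le3$ and $S(\bm\beta)\le3l_i$. The identity $\by_i=\bm\alpha+\bm\beta$ now supplies the two missing bounds:
\[
S(\bm\alpha)\le9l_i,\qquad N_{2^{-g}l_i}(\bm\beta)\le2^{-g}N_{l_i}(\bm\beta)\le9\cdot2^{-g}.
\]
Hence $2^g\bm\alpha/12$ is an atom at scale $2^gl_i$, and $2^g\bm\beta/12$ is an atom at scale $2^{-g}l_i$. Thus $\|\by_i\|_*\le24\cdot2^{-g}$, a contradiction. This proves \eqref{eq:count}.

\emph{Step 3: summation.} Group the indices according to the interval $(24\cdot2^{-g},48\cdot2^{-g}]$ that contains $\|\by_i\|_*$. Then
\[
\|\be_1\|_*\le\sum_{g\ge1}2gm\cdot48\cdot2^{-g}=192m .
\]
So $\be_1$ is a nonnegative combination of finitely many atoms with total weight below $200m$. Minimizing the total weight over these atoms is a linear program with $m$ equality constraints. It has an optimal solution with at most $m$ nonzero weights. Let the $\bt_j$ be these weighted atoms, and let each $q_j$ be slightly larger than the corresponding weight.
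\end{proof}

We apply the lemma to seminorms of the form
\begin{equation}\label{eq:N}
N_\lambda(\bt)=\frac1{b(\lambda)}\inf\Big\{\sum_{G\in\cG(\lambda)}\sqrt{w_G}\,\sigma(\bt_G):\ \bt_G\in\R^G,\ \sum_{G\in\cG(\lambda)}\bt_G=\bt\Big\},
\end{equation}
where $b(\lambda)>0$ and $\cG(\lambda)\subseteq\cG$ will be specified.

\begin{lemma}[sample sizes]\label{lem:alloc}
Suppose that \eqref{eq:N} satisfies (i)--(iii), and take $\bt_j,q_j,\lambda_j$ from Lemma~\ref{lem:split}. There are representations $\bt_j=\sum_{G\in\cG_j}\bt_{j,G}$, with $\cG_j\subseteq\cG(\lambda_j)$ and $|\cG_j|\le m$, such that for every $\bar\eps>0$ the plan
\begin{equation}\label{eq:alloc}
\Delta_j=\frac{\bar\eps}{\lambda_j},\qquad n_{j,G}=\max\left\{1,\left\lceil\frac{d\lambda_j^2b(\lambda_j)}{q_j\bar\eps^4}\cdot\frac{\sigma(\bt_{j,G})}{\sqrt{w_G}}\right\rceil\right\}
\end{equation}
has $\err\le800m\bar\eps$ and $W_j\le d\lambda_j^2b(\lambda_j)^2\bar\eps^{-4}+\sum_{G\in\cG_j}w_G$.
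\end{lemma}
\begin{proof}
Choose a representation with $\sum_G\sqrt{w_G}\,\sigma(\bt_{j,G})\le q_jb(\lambda_j)$. The linear programming argument of Step 3, applied to nonnegative multiples of the $\bt_{j,G}$, reduces it to at most $m$ groups without increasing this sum. Substituting \eqref{eq:alloc} gives the bound on $W_j$ and $\tau_j^2\le q_j^2\bar\eps^4/(d\lambda_j^2)$. Therefore $\err\le\sum_j4q_j\bar\eps\le800m\bar\eps$.
\end{proof}

For the lower bound, the choice of a group will amount to a choice of precision. A \emph{scalar procedure} makes boundedly many adaptive measurements of a function $\phi:\R^d\to\R$, choosing both the point and the precision $s_i$ of each. Its \emph{charge} is $\sum_i\min\{s_i,d\}$. Let $\pi(\bx)=\bx/\sqrt{1+\|\bx\|^2}$ be the soft projection used in \cite{CDHS}. It is $1$-Lipschitz, and its second derivative is bounded independently of the dimension.

\begin{lemma}[hard functions]\label{lem:hard}
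There is a universal $\kappa\ge10$ with the following property. For all integers $T\ge1$ and $d\ge CT\log(2T)$, there is a family of functions $\phi:\R^d\to\R$ with $\kappa$-Lipschitz gradients and $\phi(0)-\inf\phi\le\kappa T$. If a scalar procedure finds a point with $\|\nabla\phi\|\le1$ with probability at least $1/2$ on each member, and its charge never exceeds $Q$, then $Q\ge cd^2T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} In \eqref{eq:N}, take
\[
b(\lambda)^2=\frac{\Lambda_\eps\eps^4}{d\lambda^2a(\lambda)},\qquad\cG(\lambda)=\{G:w_Ga(\lambda)\le\Lambda_\eps\}.
\]
Both $\lambda b(\lambda)$ and $\cG(\lambda)$ decrease as $\lambda$ grows, which gives (i). For $\bv\in\cK$ with $v_1>0$, the minimizing group in the definition of $\Lambda_\eps$ belongs to $\cG(v_1)$ and has $w_GV_G(\bv)\le b(v_1)^2$. This gives (ii). When $\bv$ is a small positive multiple of $\be_1$, that group must contain $1$, which gives (iii).

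Use the plan \eqref{eq:alloc} with $\bar\eps=\eps/(9600m)$, so that $\err\le\eps/12$. Run Algorithm~\ref{alg:run} from $\bx_0$ with $\eta=\eps/(6L)$ and $K=\lceil72T_\eps\rceil$. Then $12\Gamma/\eps\le K\eta\le13\Gamma/\eps$. By \eqref{eq:descent}, a uniformly chosen iterate among $\bX_0,\dots,\bX_{K-1}$ has expected gradient norm at most
\[
\Gamma/(K\eta)+2\err+L\eta/2\le\eps/3 .
\]
It is therefore $\eps$-stationary with probability at least $2/3$. For the cost, Lemma~\ref{lem:alloc} gives
\[
W_j\le\left((\eps/\bar\eps)^4+m\right)\Lambda_\eps/a(\lambda_j),\qquad 2d(1+K\eta/\Delta_j)\le26(\eps/\bar\eps)\,a(\lambda_j).
\]
Multiplying and summing over $j\le m$ yields $Cm^6\Lambda_\eps$.

\emph{Lower bound.} Take $\bx_0=0$ and $\mathcal N(0,\Sigma)$ noise. Consider an algorithm with success probability $2/3$ and worst-case expected cost $B$. Stop it before its cost exceeds $6B$. It then makes boundedly many calls and still succeeds with probability at least $1/2$. Fix $\bv\in\cK$ with $\lambda=v_1>0$, and put
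\[
U=\min_Gw_G\left(1+d\lambda^2V_G(\bv)\eps^{-4}\right).
\]
It suffices to prove $B\ge c\,a(\lambda)U$.

Our instances have the form $\bff=\bv g+\bff_0$, where $g$ is an unknown scalar function and $\bff_0$ is known. Subtract $\bff_0$ from the responses, and let $\bv_G$ and $\Sigma_G$ be the restrictions to $G$. If $\bv_G=0$, a call to $G$ carries no information. Otherwise let $\bt$ attain $V_G=V_G(\bv)$. The Lagrange condition is $\Sigma_G\bt=(V_G/\lambda)\bv_G$. Hence $\bY_G-\bv_G(\bt\cdot\bY_G)/\lambda$ is a centered Gaussian vector that is independent of $\bt\cdot\bY_G$ and whose law does not involve $g$. The call can thus be simulated from the single number $\bt\cdot\bY_G\sim\mathcal N(\lambda g(\bx),V_G)$.

In both cases below, $\lambda g$ is a dilation of a function $\phi$, multiplied by a factor of size at most $200\kappa\eps^2/\lambda$. A call to $G$ is then a measurement of $\phi$ with precision at most $C\eps^4/(\lambda^2V_G)$. Its charge is at most $Cd/(1+d\lambda^2V_G\eps^{-4})\le Cd\,w_G/U$. The algorithm becomes a scalar procedure whose charge never exceeds
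\begin{equation}\label{eq:charge}
Q=CdB/U .
\end{equation}
Let $T=\lfloor\Gamma\lambda/(\kappa^2\eps^2)\rfloor$, and note that $T\le T_\eps$.

\emph{Case $T\ge1$.} With $R=\kappa\eps/\lambda$ and $\phi$ from Lemma~\ref{lem:hard}, set $\bff(\bx)=\bv\,(R^2/\kappa)\,\phi(\bx/R)$. The gradient of $\bt\cdot\bff$ has Lipschitz constant at most $|\bt\cdot\bv|\le S(\bt)$. The gap of $f^1$ is at most $\kappa^2\eps^2T/\lambda\le\Gamma$. Since $\nabla f^1(\bx)=\eps\nabla\phi(\bx/R)$, Lemma~\ref{lem:hard} and \eqref{eq:charge} give $B\ge cdTU\ge c\,a(\lambda)U$.

\emph{Case $T=0$.} Now $a(\lambda)\le Cd$. Let $\phi(\bz)=\bu\cdot\pi(\bz)$ with $0.9\le\|\bu\|\le1.1$. We may assume that $\kappa$ was chosen large enough for $\nabla\phi$ to be $\kappa$-Lipschitz. Pick $\bv^*\in\cK$ with $v_1^*=L$, let $R=20\kappa\eps/\lambda$, and set
\[
\bff(\bx)=-\bv\,\frac{R^2}{2\kappa}\,\phi(\bx/R)+\bv^*\,\frac{\|\bx\|^2}4 .
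\]
The Lipschitz conditions hold, and $f^1(0)-f^1(\bx)\le11\eps\|\bx\|-L\|\bx\|^2/4\le121\eps^2/L\le\Gamma$.

With $\bz=\bx/R$ and $\hat\bu=(L\kappa/\lambda)\bz$, we have $\nabla f^1(\bx)=10\eps(\hat\bu-\nabla\phi(\bz))$. At an $\eps$-stationary point, $\|\hat\bu\|\le1.2$, so $\|\bz\|\le0.12$ and $\|\nabla\phi(\bz)-\bu\|\le\frac32\|\bu\|\|\bz\|^2\le0.03$. Thus $\|\hat\bu-\bu\|\le0.13$, and $\bu\cdot\hat\bu/\|\hat\bu\|>1/2$. Draw $\bu\sim\mathcal N(0,I_d/d)$. Since $d\ge C$, its norm lies in $[0.9,1.1]$ with probability at least $0.9$. Lemma~\ref{lem:gauss} gives $0.45\le16Q/d^2+e^{-d/32}$. By \eqref{eq:charge}, $B\ge cdU\ge c\,a(\lambda)U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}
\begin{proof}
All statements below are for sufficiently small $\eps$, uniformly in $d$ and in the instance.

\emph{Good templates.} For each $i$, use $(S_i,\Sigma_i)$ in \eqref{eq:N}, with $b(\lambda)^2=\Psi_i/\lambda^3$ and $\cG(\lambda)=\cG$. Conditions (i) and (iii) are immediate, and (ii) follows from the definition of $\Psi$. Take $\bar\eps=\eps/(10^5m)$ in \eqref{eq:alloc}. Before rounding, the radii and sample sizes have the form $r_j\eps$ and $\nu_{j,G}d\eps^{-4}$, with coefficients independent of $\eps$ and $d$. The calculation in Lemma~\ref{lem:alloc} gives, with $0/0=0$,
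\[
\sum_j\Big[3S_i(\bt_j)r_j+\frac1{r_j}\Big(\sum_G\frac{\sigma(\bt_{j,G})^2}{\nu_{j,G}}\Big)^{1/2}\Big]<\frac1{100},
\qquad\sum_{j,G}\frac{w_G\nu_{j,G}}{r_j}<Cm^6\Psi_i .
\]
Increase the $\nu_{j,G}$ slightly to positive rationals. Then approximate the other parameters by rationals while keeping $\sum_j\bt_j=\be_1$. Both strict inequalities persist. Call the resulting template \emph{good} for $i$. It is among the first $N$ templates, and its plan has $\err\le\eps/100$.

Since $P\asymp\sqrt\eps$, Lemma~\ref{lem:run} bounds the cost of one run of this plan by $Cm^6\Psi_id^2P\eps^{-5}$. The audits after a run cost $O(d^2N^5\eps^{-4})$, which is of smaller order.

\emph{Audits.} Call a gradient audit correct if its error is at most $\eps/4$, and a decrease audit correct if its error is at most $\eps P/32$. We follow the algorithm until the first incorrect audit. Until then, a point returned after a gradient audit is $\eps$-stationary, and each accepted run lowers $f^1$ by at least $\eps P/32$. In particular, each round starts at a point $\bx$ with $f^1(\bx)\in\mathcal I_i$ for some $i$.

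As $N^3P\to0$, all iterates and audits of that round, and all calls of the good plan, stay in $\cB(\bx;1)$. By \eqref{eq:mse}, each estimate in a gradient audit has mean squared error $O(\eps^2/N)$. Each estimate in a decrease audit has variance $O(\eps^4)=o(\eps^2P^2)$. By Markov's inequality and (F4), an audit is incorrect with conditional probability at most $e^{-N/8}$.

\emph{The good plan is kept.} In a run of the good plan, $K^{-1}\sum_kE_k\le\eps/20$ with conditional probability at least $4/5$. Suppose that this happens. If at least half of the iterates have gradient norm at most $\eps/2$, one of them is drawn with probability at least $1-2^{-N}$, and a correct audit ends the algorithm. Otherwise \eqref{eq:descent} gives a decrease of at least
\[
P\left(\eps/4-\eps/10-S_i(\be_1)\eta/2\right)\ge\eps P/8,
\]
and a correct audit accepts the run. So a rejection with correct audits has conditional probability at most $1/4$. While the good plan is in use, $3^{-\alpha}$ is therefore a nonnegative supermartingale, provided we set it to zero on termination or on an incorrect audit. Hence the good plan is abandoned in a given round with probability at most $3^{-N}$.

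\emph{Total cost.} For each plan, rejections exceed acceptances by at most $N$. A round therefore has at most $2N^3+N^2\le3N^3$ runs. At most $1+32\Gamma_i/(N^3\eps P)$ rounds start in $\mathcal I_i$. The total number of audits and rounds is thus polynomial in $1/\eps$. By a union bound, with probability at least $1-\eps$, every audit is correct and no good plan is abandoned. In that event the algorithm returns an $\eps$-stationary point. Because the plans are sorted, no run costs more than a run of the good plan for its round. The total cost is at most
\[
\sum_i\Big(1+\frac{32\Gamma_i}{N^3\eps P}\Big)\,3N^3\cdot Cm^6\Psi_i\frac{d^2P}{\eps^5}\le Cm^6\frac{d^2}{\eps^6}\sum_i\Gamma_i\Psi_i .\qedhere
\]
\end{proof}

\section{The Bi-fidelity Problem}\label{sec:bf}
We now evaluate the formula for two simulators. Let $S$ be given by \eqref{eq:Sbf}. The HF and LF simulators cost $w_h\ge w_\ell$, and a coupled call costs between $w_h$ and $w_h+w_\ell$. This range includes the discrete event examples of \cite{HM24}, in which an HF run contains an LF run. Let $\Sigma$ have standard deviations $\sigma_h,\sigma_\ell>0$ and correlation $|\rho|<1$.

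\begin{corollary}\label{cor:bf}
Let $\beta=\rho\sigma_h/\sigma_\ell$ and $t_*=w_\ell\rho\sigma_h\sigma_\ell/W_{\rm bf}$, with $W_{\rm bf}$ as in \eqref{eq:W}. Then
\begin{equation}\label{eq:bf}
\Psi\asymp L^3\min\left\{w_\ell\sigma_\ell^2,\ \frac{w_h\sigma_h^2(1-\rho^2)}{(1-\beta)^2}\right\}+W_{\rm bf}\min\left\{L,\ \frac\delta{|1-t_*|}\right\}^3 ,
\end{equation}
where a fraction with denominator zero is infinite.
\end{corollary}
\begin{proof}
Write $\bv=\lambda(1,t)$ with $\lambda>0$. Then $\bv\in\cK$ exactly when $\lambda\le\lambda(t):=\min\{L,\delta/|1-t|\}$. Direct calculation gives
\[
V_{\{1\}}=\sigma_h^2\ge V_{\{1,2\}},\qquad\frac1{V_{\{2\}}}=\frac{t^2}{\sigma_\ell^2},\qquad\frac1{V_{\{1,2\}}}=\frac{t^2}{\sigma_\ell^2}+\frac{(1-\beta t)^2}{\sigma_h^2(1-\rho^2)} .
\]
It follows that $\min_Gw_GV_G$ lies between $1/q(t)$ and $3/q(t)$, where
\[
q(t)=\frac{t^2}{w_\ell\sigma_\ell^2}+\frac{(1-\beta t)^2}{w_h\sigma_h^2(1-\rho^2)} .
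\]
This quadratic has its minimum $1/W_{\rm bf}$ at $t_*$. If $|t-1|\le|t_*-1|/2$, then $|t-t_*|\ge|1-t_*|/2$, so $q(t)\ge q(1)/4$. Otherwise $\lambda(t)\le2\lambda(t_*)$. Hence
\[
\Psi\asymp\sup_t\frac{\lambda(t)^3}{q(t)}\asymp\frac{L^3}{q(1)}+\frac{\lambda(t_*)^3}{q(t_*)},
\]
which is \eqref{eq:bf}.
\end{proof}

With the HF simulator alone, the index is $\Psi_0=w_h\sigma_h^2L^3$. This answers Q1: for small $\eps$, the LF simulator gives a large worst-case saving if and only if both terms of \eqref{eq:bf} are small compared with $\Psi_0$. Four cases illustrate the formula.

\paragraph{Correlation only.} As $\delta\to\infty$, we get $\Psi\asymp L^3W_{\rm bf}$. Without similarity of the means, no algorithm improves on the control variate saving by more than a constant.

\paragraph{Similarity only.} If $\rho=0$, then
\[
\Psi/\Psi_0\asymp\min\{1,w_\ell\sigma_\ell^2/(w_h\sigma_h^2)\}+\min\{1,\delta/L\}^3.
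\]
One power of $\delta/L$ comes from fewer HF updates, and two come from wider stencils.

\paragraph{A nearly free LF simulator.} As $w_\ell\to0$, we get $\Psi/\Psi_0\asymp(1-\rho^2)\min\{1,\delta/L\}^3$. Here the two savings multiply.

\paragraph{An LF simulator that is noisier and no cheaper.} Let $w_\ell=w_h$ and $\sigma_\ell=2\sigma_h$. By the first two cases, correlation alone and similarity alone each leave $\Psi\asymp\Psi_0$. For $\rho\ge3/4$ and $\delta\le L$, however, we have $t_*=2\rho$ and
\[
\Psi/\Psi_0\asymp(1-\rho^2)+(\delta/L)^3,
\]
which can be arbitrarily small. The splitting responsible is
\[
f^1=(2f^1-f^2)+(f^2-f^1).
\]
The first part is observed with variance $8(1-\rho)\sigma_h^2$, and the second has curvature at most $\delta$. The frequently sampled combination is thus an extrapolation beyond the HF model, and it is biased for both $f^1$ and $f^2$.

\section{Conclusion}
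In high dimension, the cost of multi-fidelity derivative-free stochastic optimization is determined by the index \eqref{eq:index}. It is attained by giving separate trust regions to suitable combinations of the simulators, and its leading term can be attained without knowing how the simulators are related.

Several limits remain. The lower bound needs $d\gtrsim T_\eps\log T_\eps$, and we do not know the best dependence on $m$. The constants are large and Theorem~\ref{thm:adapt} is asymptotic, so we make no claim about performance at small budgets. Sharing random numbers across design points, as the experiments of \cite{HM24} do, gives a different oracle that is not covered here.

\appendix
\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
The function is a chain of $T$ hidden links, in the tradition of \cite{CDHS}. Each link opens only after a separate direction, which we call its key, has been learned in a shared block of variables. This separation of links and keys is due to Xia and Yuan \cite{XY}. We add a scalar clock variable so that each query involves at most one key. That lets us charge queries of arbitrary precision to individual keys.

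\subsection{Construction}
Let $n'=\lfloor(d-1)/(2T)\rfloor$ and $n=n'T$. By the assumption on $d$, we have $d/4\le n\le d$, and $n'$ exceeds any prescribed universal multiple of $\log(2T)$. The variables are $t\in\R$, $\bz\in\R^n$ and $\bx_1,\dots,\bx_T\in\R^{n'}$. The remaining coordinates are unused. Given unit vectors $\bo_k\in\R^{n'}$ and keys $\bu_k\in\R^n$, put
\[
y_k=\bo_k\cdot\pi(\bx_k),\qquad p_k=\bu_k\cdot\pi(\bz).
\]
Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Write $\psi_k=\psi(y_k)$, with $\psi_0=1$ and $\psi_{T+1}=0$. Let $\chi(t)=\psi(1-|t|)$, which equals $1$ for $|t|\le1/4$ and $0$ for $|t|\ge1/2$. Define $H$ by $H(0)=0$ and $H'(t)=\max\{-1,\min\{1,4t\}\}$. With $M=\max\psi'$, set
\[
c_0=150,\qquad D=c_0(1+M),\qquad A=2+M(1.1D+c_0),\qquad B=2c_0+2M(A+2c_0).
\]
The hard function is
\[
\phi=AH(t-1)+\tfrac12\|\bz\|^2+\sum_{k=1}^T\left(\tfrac12\|\bx_k\|^2+\Phi_k\right),
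\]
where
\begin{align*}
\Phi_k={}&A\psi_k\left[H(t-k-1)-H(t-k)\right]-B(y_k-\tfrac14)_+^2-c_0\psi_{k+1}y_k\\
&-\chi(t-k)\left[Dp_k+c_0\psi(p_k)\psi_{k-1}y_k\right].
\end{align*}
The family consists of these functions with $0.9\le\|\bu_k\|\le1.1$ for all $k$.

Each $\Phi_k$ is a polynomial in bounded functions that have bounded Lipschitz gradients. So $|\Phi_k|\le C$ and $\nabla\Phi_k$ is $C$-Lipschitz. The first bound gives $\phi(0)-\inf\phi\le CT$. Near any point, at most five of the $\Phi_k$ depend on $(t,\bz)$, namely those with $|t-k|\le2$. Each of the others depends only on $\bx_{k-1},\bx_k,\bx_{k+1}$. Sorting them by $k$ modulo $3$ gives three sums of functions of disjoint variables. Hence $\nabla\phi$ is locally, and therefore globally, Lipschitz with a universal constant.

\subsection{Stationary Points}
We first show that, in any dimension, the function $p(\bx)=\bu\cdot\pi(\bx)$ satisfies
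\begin{equation}\label{eq:pull}
\|\bu\|\ge0.9,\quad\gamma\ge c_0,\quad\|\bx-\gamma\nabla p(\bx)\|\le1\quad\Longrightarrow\quad p(\bx)\ge3/4 .
\end{equation}
Let $r=\|\bx\|$ and $\beta=(1+r^2)^{-1/2}$, so that $\nabla p=\beta\bu-\beta^2p\bx$. With $\zeta=1+\gamma\beta^2p$, the hypothesis reads $\|\zeta\bx-\gamma\beta\bu\|\le1$. Taking the inner product with $\bx$ gives $|r^2-\gamma\beta^2p|\le r$, so $1+r^2-r\le\zeta\le1+r^2+r$. If $r\le3$, then $135\le\gamma\|\bu\|\le(1+\zeta r)/\beta\le40\sqrt{10}$, which is false. So $r>3$ and $\|\zeta\bx\|\ge21$. The angle between $\bu$ and $\bx$ is then acute, with sine at most $1/21$. Thus $p\ge0.9\cdot(3/\sqrt{10})\cdot0.99>3/4$, which proves \eqref{eq:pull}.

Next we show that
\begin{equation}\label{eq:end}
\|\nabla\phi\|\le1\quad\Longrightarrow\quad y_T\ge3/4 .
\end{equation}
We have $\nabla_{\bx_k}\phi=\bx_k-\gamma_k\nabla y_k$, where
\[
\gamma_k=2B(y_k-\tfrac14)_++c_0\psi_{k+1}+c_0\chi(t-k)\psi(p_k)\psi_{k-1}+\psi'(y_k)R_k,\qquad|R_k|\le A+2c_0 .
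\]
If $y_k\ge1/2$, then $\gamma_k\ge c_0$ by the choice of $B$, and \eqref{eq:pull} gives $y_k\ge3/4$. So for each $k$, either $\psi_k=1$, or $y_k<1/2$ and $\psi_k=0$. In the second case \eqref{eq:pull} forces $\gamma_k<c_0$, and hence
\begin{equation}\label{eq:off}
\psi_{k+1}+\chi(t-k)\psi(p_k)\psi_{k-1}<1 .
\end{equation}
In particular, $\psi_k=0$ implies $\psi_{k+1}=0$.

Suppose that $\psi_T=0$, and let $k$ be the first index with $\psi_k=0$. The terms containing $H$ telescope to $AH(t-k)$. At most one $\chi'(t-j)$ is nonzero, so $|\partial_t\phi-AH'(t-k)|\le A-2$. Since $|\partial_t\phi|\le1$, we get $|t-k|<1/4$. Then $\chi(t-j)=\mathbf 1\{j=k\}$, and
\[
\nabla_{\bz}\phi=\bz-\left(D+c_0\psi'(p_k)y_k\right)\nabla p_k .
\]
The coefficient is at least $c_0$, so \eqref{eq:pull} gives $\psi(p_k)=1$. This contradicts \eqref{eq:off} and proves \eqref{eq:end}.

\subsection{Information Bound}
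Suppose that a procedure succeeds with probability at least $1/2$ on each member and that its charge never exceeds $c_1n^2T$. We derive a contradiction for a small universal $c_1\le1$. This proves the lemma, since $n\ge d/4$.

Draw all parameters independently, with $\bo_k$ uniform on the sphere and $\bu_k\sim\mathcal N(0,I_n/n)$. By Chebyshev's inequality, some $\|\bu_k\|$ lies outside $[0.9,1.1]$ with probability at most $56T/n\le0.1$. By \eqref{eq:end}, the output has $y_T\ge3/4$ with probability at least $0.45$.

\emph{Choosing a key.} Let $t_i$ be the clock coordinate of query $i$, and let $Q_k$ be the sum of $\min\{s_i,n\}$ over the queries with $|t_i-k|<1/2$. Since $\sum_kQ_k\le c_1n^2T$, we can fix $k$ with $\E Q_k\le c_1n^2$. Let $\phi'$ be $\phi$ with $\bo_k,\dots,\bo_T$ replaced by zero. It depends on $\bu_k$ only through the linear term $-D\chi(t-k)\,\bu_k\cdot\pi(\bz)$. Let $\bmu_i$ be the posterior mean of $\bu_k$ given the other parameters, computed by the Gaussian update as if the responses came from $\phi'$. It is a function of the transcript, the keys other than $\bu_k$, and $\bo_1,\dots,\bo_{k-1}$.

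Add two stopping rules to the procedure. It halts before any query that would raise $Q_k$ above $10c_1n^2$. It also halts as soon as $\|\bmu_i\|>1/4$. Let $\mathcal E$ be the event that the second rule fires, or that the procedure finishes with an output having $y_T\ge3/4$. Let $\PP$ and $\PP'$ be the joint laws of the parameters, the internal randomness and the stopped transcript when the responses come from $\phi$ and $\phi'$, respectively. Under both laws, $y_j$ is evaluated with the true $\bo_j$. By Markov's inequality for $Q_k$,
\[
\PP(\mathcal E)\ge0.45-0.1=0.35 .
\]
Under $\PP'$, the transcript is independent of $\bo_k,\dots,\bo_T$, and Lemma~\ref{lem:gauss} applies to $\bu_k$. Together with (F2), this gives
\[
\PP'(\mathcal E)\le160D^2c_1+e^{-n'/32}\le0.1
\]
for small $c_1$. It remains to show that $\TV(\PP,\PP')\le0.1$.

\emph{Comparing the laws.} Call a query a \emph{hit} if $p_k>1/2$, or if $y_j>1/4$ for some $j\ge k$. At any other query, $\psi(p_k)=0$ and $\psi_j=(y_j-\frac14)_+=0$ for all $j\ge k$, so $\phi=\phi'$. At every query, and for all values of the keys, $|\phi-\phi'|\le CT$. Under $\PP'$, each query is a hit with conditional probability at most $(T+1)e^{-n'/32}$, by Lemma~\ref{lem:gauss} and (F2). Therefore
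\[
Z:=\E'\sum_i\min\{s_i,n\}\,\mathbf 1\{\text{query $i$ is a hit}\}\le n^2T(T+1)e^{-n'/32}.
\]
Let $\PP''$ be the law when queries with $s_i\le n$ are answered by $\phi$ and the others by $\phi'$. The chain rule for relative entropy gives $\mathrm{KL}(\PP'\|\PP'')\le CT^2Z$. By Pinsker's inequality, $\TV(\PP',\PP'')\le CT\sqrt Z$.

The laws $\PP$ and $\PP''$ can be coupled to agree until some query with $s_i>n$ is a hit. This event has $\PP'$-probability at most $Z$, and hence $\PP''$-probability at most $Z+CT\sqrt Z$. Altogether,
\[
\TV(\PP,\PP')\le Z+CT\sqrt Z .
\]
Since $T^2Z\le2(n')^2T^6e^{-n'/32}$, the right-hand side is at most $0.1$ once $n'$ is a large enough universal multiple of $\log(2T)$. This is the required contradiction.\qed

\end{document}
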